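\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dto}{\overset{d}{\longrightarrow}}

\begin{document}

\title{A short derivation of the null distribution\\ of the martingale difference divergence test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Rolla (2023) tests the martingale difference hypothesis with a kernel-weighted sum of sample martingale difference divergences. His main theorem states that the standardized sum is asymptotically normal for i.i.d.\ data with finite variance, at every bandwidth $p=cn^{\lambda}$, $0<\lambda<1$. We give a short derivation of the null distribution under exactly these assumptions. A single parameter is used both to truncate the data and to cut them into blocks, after which the statistic is essentially a sum of inner products of independent vectors. The derivation also shows that the theorem needs a correction. It holds in full when the variance in the centering term is estimated lag by lag. With the original centering it holds if and only if an explicit boundary term vanishes. That term vanishes under a finite fourth moment, and also for the Bartlett and Parzen kernels when $\lambda\le 2/3$. For every $\lambda>2/3$ we give a counterexample.
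\end{abstract}

\noindent\textit{Keywords}: Conditional mean independence, Generalized spectrum, Portmanteau test, Blocking, Heavy tails.

\section{Introduction}

A stationary series $\{X_t\}$ satisfies the martingale difference hypothesis (MDH) when its past is of no use in forecasting its mean:
\[
E(X_t\mid X_{t-1},X_{t-2},\dots)=E(X_t)\quad\text{a.s.}
\]
Autocorrelations detect only linear departures from the MDH. We begin by recalling the statistics designed to detect nonlinear ones, and the way their null distributions are usually obtained.

\subsection*{Portmanteau statistics with many lags}

Hong (1996) proved asymptotic normality for a kernel-weighted sum of squared autocorrelations over a growing number of lags. Shao (2011) and Xiao and Wu (2011) allow dependent data. Characiejus and Rice (2020) treat i.i.d.\ Hilbert-valued data with four moments. Hong (1999) replaced autocorrelations by covariances of complex exponentials, and Fokianos and Pitsillou (2017) combined this idea with the non-integrable weight of Sz\'ekely, Rizzo and Bakirov (2007).

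The usual route to normality is a martingale central limit theorem applied one observation at a time. The conditional variance is then a polynomial of high degree in the observations or their transforms. To prove that it concentrates, one has to sort out the many ways in which time indices can coincide.

\subsection*{The martingale difference divergence test}

Rolla (2023) built a test of this kind from the martingale difference divergence of Shao and Zhang (2014). His Theorem 2 asserts a standard normal limit for i.i.d.\ data with two moments, and refers for the proof to Hong (1999) and Fokianos and Pitsillou (2017).

That statement is false for large bandwidths, so it cannot be proved verbatim. We prove it, with no additional assumption, after a small change in the centering. We also prove it with the original centering in every case in which it is true, and characterize those cases. Our counterexample concerns Rolla's statement only, and not the results that he cites.

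The proof rests on one device. Choose $L$ with $p\ll L\ll n$, truncate the observations at $\sqrt L$, and cut the sample into blocks of length $L$. Each block gives one vector, which lists its lagged cross-products at all lags. The vectors are independent, their covariance is block diagonal, and the statistic reduces to the sum of their pairwise inner products. The only index coincidences to be examined occur in one second moment. We need no cumulants and no cut-off in the argument of the characteristic function.

The ingredients are known. The Hilbert space view of distance covariance is that of Lyons (2013). Blocking goes back to Bernstein, and is used for spectral estimates by Liu and Wu (2010). Lemma~\ref{lem:clt} is a special case of Hall's (1984) theorem on degenerate $U$-statistics, and we prove it by his martingale argument. Proposition~\ref{prop:cons} is contained in Theorem 1 of Diz-Castro, Febrero-Bande and Gonz\'alez-Manteiga (2026), and its proof follows Mollenhauer et al.\ (2020). Our contribution is the reduction described above and the analysis of the centering.

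Section~\ref{sec:hilbert} fixes the notation and Section~\ref{sec:test} states the results. All proofs are in the Technical Appendix.

\section{Generalized Covariances as Vectors}\label{sec:hilbert}

Put $d\mathcal W(v)=dv/(\pi v^2)$. Let $H$ be the real Hilbert space of functions $f\in L^2(\mathcal W)$ with $f(-v)=\overline{f(v)}$, and let $\Phi(x)\in H$ be the function $v\mapsto e^{ivx}-1$. The integral $\int(1-\cos vx)\,d\mathcal W(v)=|x|$ gives
\begin{equation}\label{eq:iso}
\|\Phi(x)-\Phi(y)\|^2=2|x-y|,\qquad \Phi(0)=0 .
\end{equation}
Define
\[
Y_t=X_t-EX_t,\qquad Z_t=\Phi(X_t)-E\Phi(X_t),
\]
\[
R=EY_t^2,\qquad m=E\|Z_t\|^2,\qquad \Gamma=E(Z_t\otimes Z_t).
\]
For $j\ge0$, the generalized covariance $\sigma_j(v)=\Cov(X_t,e^{ivX_{t-j}})$ is the vector $E(Y_tZ_{t-j})\in H$. Its sample version is
\begin{equation}\label{eq:sig}
\widehat\sigma_j=\frac{S_j}{n-j}-\overline Y_j\overline Z_j,\qquad S_j=\sum_{t=j+1}^nY_tZ_{t-j},
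\end{equation}
where $\overline Y_j$ is the average of $Y_{j+1},\dots,Y_n$ and $\overline Z_j$ is the average of $Z_1,\dots,Z_{n-j}$. The squared martingale difference divergence at lag $\pm j$ and its estimator are\footnote{This is the definition used in Rolla's appendix. The matrix formula in his Section 3 interchanges the roles of $X_t$ and $X_{t-j}$. That amounts to reversing the sample, and does not change the law of his standardized statistic for i.i.d.\ data.}
\[
MDD_X^2(j)=\|\sigma_j\|^2,\qquad \widehat{MDD}{}_X^2(j)=\|\widehat\sigma_j\|^2 .
\]

Let $\widehat R_j=(n-j)^{-1}\sum_{t>j}Y_t^2-\overline Y_j^2$ be the sample variance of $X_{j+1},\dots,X_n$, and let $\widehat\Gamma$ be the sample covariance operator of $Z_1,\dots,Z_n$. Write $\widehat\sigma_0(v,v')$ for the sample covariance of $e^{ivX_t}$ and $e^{iv'X_t}$. The two integrals in Rolla's standardization are then
\begin{gather*}
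\int\widehat\sigma_0(v,-v)\,d\mathcal W(v)=\frac1n\sum_{t=1}^n\|Z_t\|^2-\|\overline Z_0\|^2=:\widehat m,\\
\iint|\widehat\sigma_0(v,v')|^2\,d\mathcal W(v)\,d\mathcal W(v')=\tr\widehat\Gamma^2 .
\end{gather*}

\section{Testing the Martingale Difference Hypothesis}\label{sec:test}

We use the following assumptions.
\begin{enumerate}
\item $\{X_t\}$ is strictly stationary and ergodic.
\item $0<\Var(X_t)<\infty$.
\item The kernel $k:\mathbb R\to[-1,1]$ is symmetric, has finitely many discontinuities, and is continuous at $0$ with $k(0)=1$. For some $b>1/2$, $|k(z)|\le C|z|^{-b}$ for large $|z|$.
\item $p=cn^\lambda$, where $c>0$ and $0<\lambda<1$.
\end{enumerate}
Assumption 1 is weaker than Rolla's mixing condition. The others are his, except that we state explicitly that the variance is positive, without which the standardization is undefined.

\begin{proposition}\label{prop:cons}
Under Assumptions 1 and 2, $\widehat{MDD}{}_X^2(j)\to MDD_X^2(j)$ almost surely for every fixed $j$.
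\end{proposition}

Put $w_j=k^2(j/p)$. Sums over $j$ run from $1$ to $n-1$ unless indicated otherwise. Define
\[
Q_n=\sum_j(n-j)\,w_j\,\widehat{MDD}{}_X^2(j),\qquad
\widehat D_0=2\widehat R_0^2\,\tr\widehat\Gamma^2\sum_{j=1}^{n-2}w_j^2,
\]
and consider the two centerings
\[
\widehat C_0=\widehat m\sum_jw_j\widehat R_0,\qquad \widehat C_*=\widehat m\sum_jw_j\widehat R_j .
\]
Rolla's statistic is $M_n=(Q_n-\widehat C_0)/\widehat D_0^{1/2}$. We set $M_n^*=(Q_n-\widehat C_*)/\widehat D_0^{1/2}$. The two differ by a boundary term:
\begin{equation}\label{eq:diff}
M_n=M_n^*+\widehat m\,(p/\widehat D_0)^{1/2}B_n,\qquad B_n=\frac1{\sqrt p}\sum_jw_j(\widehat R_j-\widehat R_0).
\end{equation}

\begin{theorem}\label{thm:main}
Let $\{X_t\}$ be i.i.d.\ and let Assumptions 2--4 hold. Then
\begin{enumerate}
\item[(a)] $M_n^*\dto N(0,1)$;
\item[(b)] $M_n\dto N(0,1)$ if and only if $B_n\to0$ in probability.
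\end{enumerate}
\end{theorem}

The condition in (b) involves only sample variances and is easy to examine.

\begin{theorem}\label{thm:boundary}
In the setting of Theorem~\ref{thm:main}, each of the following conditions implies $M_n\dto N(0,1)$:
\begin{enumerate}
\item[(i)] $EX_t^4<\infty$;
\item[(ii)] $\sum_jjw_j=O(n\sqrt p)$, which holds whenever $b>1$ and $\lambda\le2/3$.
\end{enumerate}
On the other hand, for every kernel satisfying Assumption 3 and every $\lambda\in(2/3,1)$, there is an i.i.d.\ sequence satisfying Assumption 2 for which $M_n$ is not bounded in probability.
\end{theorem}

Condition (ii) covers all the kernels and bandwidths in Rolla's simulations. The failure at larger bandwidths has a simple cause. A very large observation at time $t$ acts as a response only at the lags $j<t$, whereas $\widehat C_0$ counts it at every lag.

Both statistics diverge in probability under Assumptions 1--4 if $MDD_X^2(j)>0$ for some $j\ge1$. Indeed, Proposition~\ref{prop:cons} gives $\liminf Q_n/n>0$, while both centerings and $\widehat D_0$ are $O_P(p)$. The exact limit under alternatives, which is the subject of Rolla's Theorem 3, is not treated here.

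\section*{Conclusions}

Truncating and blocking at the same scale reduces the null distribution of the test to a central limit theorem for independent vectors. With the lag-by-lag centering $\widehat C_*$, two moments suffice for every admissible kernel and bandwidth. With the original centering, the only obstruction to normality is the boundary term $B_n$.

\section*{Technical Appendix}

Throughout, $n$ is large, $C$ denotes a constant independent of $n$, and $\|\eta\|_r=(E\|\eta\|^r)^{1/r}$. All Hilbert spaces are separable. We write
\[
a_j=\frac{w_j}{n-j},\qquad \kappa=\int_0^\infty k^4(z)\,dz>0 .
\]
We use three standard results.
\begin{itemize}
\item \emph{The ergodic theorem} (Beck and Schwartz, 1957). The averages of a stationary, ergodic, integrable sequence in a Hilbert space converge almost surely to its mean.
\item \emph{The martingale central limit theorem} (Billingsley, 1995, Theorem 35.12, with Lyapunov's condition). Suppose that, in an array of real martingale differences, the sum of the conditional variances tends in probability to a constant $s^2>0$ and the sum of the fourth moments tends to $0$. Then the row sums converge in law to $N(0,s^2)$.
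\item \emph{The Burkholder--Rosenthal inequality} (Pinelis, 1994, Theorem 4.1). Martingale differences $\Delta_t$ in a Hilbert space satisfy, with $C$ universal,
\begin{equation}\label{eq:ros}
E\Big\|\sum\Delta_t\Big\|^4\le C\,E\Big(\sum E(\|\Delta_t\|^2\mid\mathcal F_{t-1})\Big)^2+C\sum E\|\Delta_t\|^4 .
\end{equation}
In particular, independent centered vectors $\eta_t$ satisfy
\begin{equation}\label{eq:ind}
\Big\|\sum\eta_t\Big\|_4^2\le C\sum\|\eta_t\|_4^2 .
\end{equation}
\end{itemize}

\subsection*{Proofs}

\begin{lemma}\label{lem:w}
Under Assumptions 3 and 4,
\[
\sum_jw_j\sim p\int_0^\infty k^2(z)\,dz,\qquad \sum_jw_j^2\sim\kappa p,\qquad \sum_ja_j=O(p/n).
\]
\end{lemma}

\begin{proof}
The first two claims follow by dominated convergence, because the step function $k^2(\lceil pz\rceil/p)$ tends to $k^2(z)$ almost everywhere and is at most $C\min(1,z^{-2b})$. In the third sum, the lags $j\le n/2$ contribute $O(p/n)$. The remaining lags contribute $O((p/n)^{2b}\log n)=o(p/n)$.
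\end{proof}

\begin{lemma}\label{lem:clt}
For each $n$, let $\xi_1,\dots,\xi_N$ be i.i.d.\ centered vectors in a Hilbert space, with covariance operator $K$. Suppose that $N,p\to\infty$ and
\[
E\ip{\xi_1}{x}^4\le C\|x\|^4\ \text{ for all }x,\qquad E\|\xi_1\|^4\le Cp^2,\qquad \frac{\tr K^2}{p}\to\tau>0 .
\]
Then $(N\sqrt p)^{-1}\sum_{q'<q}\ip{\xi_{q'}}{\xi_q}\dto N(0,\tau/2)$.
\end{lemma}

\begin{proof}
Put $T_q=\sum_{q'<q}\xi_{q'}$. The variables $\ip{\xi_q}{T_q}/(N\sqrt p)$ are martingale differences. By \eqref{eq:ind}, $E\ip{\xi_q}{T_q}^4\le CE\|T_q\|^4\le CN^2p^2$, so their fourth moments sum to $O(1/N)$.

Their conditional variances sum to $\Lambda=(N^2p)^{-1}\sum_q\ip{KT_q}{T_q}$, and
\[
E\Lambda=\binom N2\frac{\tr K^2}{N^2p}\to\frac\tau2 .
\]
The first hypothesis gives $\|K\|\le C$. The variables $\ip{K\xi_{q'}}{\xi_{q''}}$, $q'\le q''$, are pairwise uncorrelated, so
\[
\Var\ip{KT_q}{T_q}\le N\|K\|^2E\|\xi_1\|^4+2N^2\tr K^4\le C(Np^2+N^2p).
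\]
Hence $\Lambda$ has standard deviation $O(N^{-1/2}+p^{-1/2})$, and the martingale central limit theorem applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cons}]
By \eqref{eq:iso}, $Y_t$ and $Z_t$ are square integrable, so $Y_tZ_{t-j}$ is integrable. Applying the ergodic theorem to the three averages in \eqref{eq:sig} gives $\widehat\sigma_j\to\sigma_j$ in $H$ almost surely.
\end{proof}

The same argument, applied to $Y_t^2$, $\|Z_t\|^2$ and $Z_t\otimes Z_t$, shows together with Lemma~\ref{lem:w} that almost surely
\begin{equation}\label{eq:D}
\widehat m\to m,\qquad \widehat D_0/p\to2\tau,\qquad\text{where }\ \tau=\kappa R^2\tr\Gamma^2 .
\end{equation}
Both limits are positive, because $X_t$ is not constant.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By \eqref{eq:D}, it suffices to show that $(Q_n-\widehat C_*)/\sqrt p\dto N(0,2\tau)$.

\medskip\noindent\emph{Step 1: truncation.}
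Since $nP(X_1^2>\varepsilon n)\to0$ for every $\varepsilon>0$, there are integers $L=L_n$ such that
\[
p/L\to0,\qquad L/n\to0,\qquad nP(X_1^2>L)\to0 .
\]
Replacing $X_t$ by $X_t\one\{X_t^2\le L\}$ leaves the sample unchanged with probability tending to one. For the rest of this proof, $Y_t,Z_t,R,m,\Gamma$ refer to the truncated variables. These tend to $X_t$ in $L^2$, so $R$ and $m$ stay bounded and $\kappa R^2\tr\Gamma^2\to\tau$. Moreover $Y_t^2\le4L$ and, by \eqref{eq:iso},
\begin{equation}\label{eq:mom}
EY_t^4\le CL,\qquad E(Y_t^2\|Z_t\|^2)\le CL,\qquad E\|Z_t\|^4\le C .
\end{equation}
Consequently, if each vector $G_t$ depends only on observations before time $t$, then \eqref{eq:ros} gives, for any sum of $\ell$ terms,
\begin{equation}\label{eq:YG}
E\Big\|\sum_tY_tG_t\Big\|^4\le C\ell(\ell+L)\max_tE\|G_t\|^4 .
\end{equation}
We also note that the vectors $Y_tZ_{t-j}$, $j\ge1$, are centered, have covariance $R\Gamma$, and are uncorrelated for distinct pairs $(t,j)$.

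\medskip\noindent\emph{Step 2: the sample means and the diagonal.}
Fix $j$, and put $\ell=n-j$ and $\rho=\sqrt\ell\,\overline Y_j\overline Z_j$. Then $\sqrt\ell\,\widehat\sigma_j=S_j/\sqrt\ell-\rho$ and $E\|S_j\|^2=\ell Rm$. By \eqref{eq:YG} and \eqref{eq:ind}, $E\overline Y_j^4\le Cn/\ell^3$ and $E\|\overline Z_j\|^4\le C/\ell^2$. Hence $\|\rho\|_2^2\le Cn^{1/2}\ell^{-3/2}$, so both $\|\rho\|_2$ and $\|\rho\|_2^2$ are at most $C\sqrt n/\ell$. Expanding the square and summing over $j$ gives
\[
E\Big|Q_n-\sum_ja_j\|S_j\|^2\Big|\le C\sqrt n\sum_ja_j=O(p/\sqrt n).
\]
Next, $\widehat m=m+O_P(n^{-1/2})$ by \eqref{eq:mom}, and $E\sum_jw_j\overline Y_j^2=R\sum_ja_j$. Therefore
\[
\widehat C_*=m\sum_ja_j\sum_{t>j}Y_t^2+O_P(p/\sqrt n).
\]
Put $\zeta_t=\|Z_t\|^2-m$, and for $1\le j<s<t\le n$ put $h_{jst}=Y_tY_s\ip{Z_{t-j}}{Z_{s-j}}$. Expanding $\|S_j\|^2$, we obtain
\[
Q_n-\widehat C_*=2\sum_{j<s<t}a_jh_{jst}+R\sum_{j<t}a_j\zeta_{t-j}+\sum_{j<t}a_j(Y_t^2-R)\zeta_{t-j}+O_P(p/\sqrt n).
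\]
The second sum has $L^2$ norm at most $C\sqrt n\sum_ja_j=O(p/\sqrt n)$. The third has orthogonal terms, so its second moment is at most
\begin{equation}\label{eq:small}
CL\sum_j(n-j)a_j^2\le CL\sum_ja_j=O(pL/n)=o(p).
\end{equation}
Thus $Q_n-\widehat C_*=2\sum_{j<s<t}a_jh_{jst}+o_P(\sqrt p)$.

\medskip\noindent\emph{Step 3: blocking.}
Let $N=\lfloor n/L\rfloor$, and let $I_1,\dots,I_N$ be consecutive blocks of $L$ time points. Call a triple $(j,s,t)$ \emph{regular} if $s-j$ and $s$ lie in one block, and $t-j$ and $t$ lie in one later block. Let $W_n$ be the sum of $a_jh_{jst}$ over the regular triples. We show that the other triples are negligible.

First, they carry little weight. For $j<L$ put $\theta_j=N(L-j)a_j$. Then $0\le\theta_j\le w_j$, and $\theta_j=(1+o(1))w_j$ uniformly for $j=O(p)$. As in Lemma~\ref{lem:w}, dominated convergence gives $\sum_{j<L}\theta_j^2\sim\kappa p$. Hence
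\[
\sum_{\text{regular}}a_j^2=\binom N2\sum_{j<L}(L-j)^2a_j^2\sim\frac{\kappa p}2,
\qquad
\sum_{\text{all}}a_j^2\le\frac12\sum_jw_j^2\sim\frac{\kappa p}2 .
\]
So the sum of $a_j^2$ over the irregular triples is $o(p)$.

Second, each $h_{jst}$ is orthogonal to all the others, with at most one exception. To see this, note that a product of two such terms has mean zero as soon as some time point occurs in it exactly once. The term $h_{jst}$ contains its earliest time $r=s-j$ and its latest time $t$ once each. Two terms are therefore orthogonal unless they share both $r$ and $t$. If they do, their sets of middle times $\{r+j,t-j\}$ and $\{r+j',t-j'\}$ have the same midpoint, and so are equal or disjoint. If these sets are disjoint, one of them has two elements, and each of these occurs only once. If they are equal, then $j'=j$ or $j'=t-r-j$. This proves the claim.

Finally, by \eqref{eq:mom}, $Eh_{jst}^2\le C$ when $s\ne t-j$, and $Eh_{jst}^2\le CL$ when $s=t-j$. For each $j$ there are at most $n-j$ triples of the latter kind. Using \eqref{eq:small}, we get
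\[
E\Big(\sum_{\text{irregular}}a_jh_{jst}\Big)^2\le2\sum_{\text{irregular}}a_j^2Eh_{jst}^2\le C\sum_{\text{irregular}}a_j^2+CL\sum_j(n-j)a_j^2=o(p).
\]
Therefore
\begin{equation}\label{eq:W}
Q_n-\widehat C_*=2W_n+o_P(\sqrt p).
\end{equation}

\medskip\noindent\emph{Step 4: independent vectors.}
For $q=1,\dots,N$, define a vector of $H^{L-1}$ by
\[
\xi_q=\sum_{t\in I_q}Y_tG_t,\qquad G_t=\Big(\sqrt{Na_j}\;Z_{t-j}\one\{t-j\in I_q\}\Big)_{1\le j<L}.
\]
The $\xi_q$ are i.i.d.\ and centered, and $W_n=N^{-1}\sum_{q'<q}\ip{\xi_{q'}}{\xi_q}$. Their covariance $K$ is block diagonal with blocks $\theta_jR\Gamma$, so $\tr K^2/p\to\tau$. For $j<L$ we have $Na_j\le2w_j/L$, so \eqref{eq:ind} gives
\[
\|G_t\|_4^2\le Cp/L,\qquad \|\ip{G_t}{x}\|_4^2\le C\|x\|^2/L\quad(x\in H^{L-1}).
\]
Now \eqref{eq:YG} with $\ell=L$ yields $E\|\xi_q\|^4\le Cp^2$ and $E\ip{\xi_q}{x}^4\le C\|x\|^4$. By Lemma~\ref{lem:clt}, $W_n/\sqrt p\dto N(0,\tau/2)$, and \eqref{eq:W} completes the proof.
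\end{proof}

The remaining proofs concern only the original centering. From now on $Y_t$ and $R$ again refer to the untruncated data.

\begin{lemma}\label{lem:B}
In the setting of Theorem~\ref{thm:main}, put
\[
d_t=\sum_{j<t}a_j-\frac1n\sum_jw_j,\qquad U_t=Y_t^2\,\one\{|X_t|>\log n\},\qquad \widetilde B_n=\frac1{\sqrt p}\sum_{t=1}^nd_tU_t .
\]
Then $B_n=\widetilde B_n+o_P(1)$, and
\[
\sum_td_t=0,\qquad \max_t|d_t|=O(p/n),\qquad \sum_t|d_t|\le\frac2n\sum_jjw_j .
\]
\end{lemma}

\begin{proof}
We have $d_t=\sum_jw_j\big(\one\{t>j\}/(n-j)-1/n\big)$. As $t$ varies, the bracket sums to $0$ and its absolute value sums to $2j/n$. Together with Lemma~\ref{lem:w}, this gives the three properties of $d_t$. Next,
\[
\sqrt p\,(B_n-\widetilde B_n)=\sum_td_t(Y_t^2-U_t)-\sum_jw_j(\overline Y_j^2-\overline Y_0^2).
\]
The first sum has mean zero and variance $O(p^2n^{-1}\log^4n)=o(p)$. The second has $L^1$ norm $O(p/n)$.
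\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By \eqref{eq:D}, the coefficient of $B_n$ in \eqref{eq:diff} tends to $\gamma=m/\sqrt{2\tau}>0$. Sufficiency therefore follows from part (a).

Conversely, suppose that $M_n\dto N(0,1)$. Then $B_n=O_P(1)$, and $M_n=M_n^*+\gamma\widetilde B_n+o_P(1)$. We show that these two summands are asymptotically independent.

Replace each $X_t$ with $|X_t|>\log n$ by an independent draw from the law of $X_1$ given $|X_1|\le\log n$. The resulting sequence $\{X_t'\}$ is i.i.d.\ and independent of $\{U_t\}$. Form $h'_{jst}$ and $W_n'$ from it, just as $h_{jst}$ and $W_n$ were formed from the truncated sample. Both $X_t'$ and the truncated variable tend to $X_t$ in $L^2$, so the corresponding $Y$'s and $Z$'s differ by $o(1)$ in $L^2$.

A regular triple involves four distinct times, and these times determine it. Hence the differences $h_{jst}-h'_{jst}$ over the regular triples are orthogonal, and their second moments are uniformly $o(1)$. It follows that $E(W_n-W_n')^2=o(p)$. By \eqref{eq:D} and \eqref{eq:W}, $M_n^*$ differs by $o_P(1)$ from $2W_n'/\sqrt{2\tau p}$, which is independent of $\widetilde B_n$. Thus, for every real $u$,
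\[
Ee^{iuM_n}=e^{-u^2/2}\,Ee^{iu\gamma\widetilde B_n}+o(1).
\]
The left side tends to $e^{-u^2/2}$, so $\widetilde B_n\to0$ in probability. By Lemma~\ref{lem:B}, so does $B_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
We use Lemma~\ref{lem:B}. Under (i), $E\widetilde B_n^2\le C(p/n)EY_1^4\to0$. Under (ii), $E|\widetilde B_n|\le C\,EU_1\to0$. In both cases Theorem~\ref{thm:main}(b) applies. If $b>1$, then $\sum_jjw_j=O(p^2)$, and this is $O(n\sqrt p)$ when $\lambda\le2/3$.

Now let $\lambda>2/3$, and choose $\beta>1$ with $\lambda(1/2+1/\beta)>1$. Let $X_t$ be symmetric with $P(X_t^2>x)=x^{-\beta}$ for $x\ge1$. Then Assumption 2 holds.

Suppose that $M_n=O_P(1)$. Then $\widetilde B_n=O_P(1)$, by \eqref{eq:diff} and Theorem~\ref{thm:main}(a). Let $\{U_t^\circ\}$ be an independent copy of $\{U_t\}$. The variables $\eta_t=d_t(U_t-U_t^\circ)/\sqrt p$ are independent and symmetric, and $\sum_t\eta_t=O_P(1)$. L\'evy's inequality for such variables (Ledoux and Talagrand, 1991, Proposition 2.3) states that
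\[
P\Big(\max_t|\eta_t|>x\Big)\le2P\Big(\Big|\sum_t\eta_t\Big|>x\Big).
\]
Hence $\max_t|\eta_t|=O_P(1)$.

Fix $\varepsilon>0$ with $3\varepsilon<\int_0^\infty k^2(z)\,dz$. For $t\le\varepsilon p$, Lemma~\ref{lem:w} gives
\[
d_t\le2\varepsilon p/n-3\varepsilon p/n=-\varepsilon p/n .
\]
The events $\{U_t>p^{1/\beta},\,U_t^\circ=0\}$ are independent, and each has probability $(1+o(1))/p$. With probability tending to $1-e^{-\varepsilon}>0$, one of them occurs for some $t\le\varepsilon p$. In that case
\[
\max_t|\eta_t|\ge\varepsilon\,p^{1/2+1/\beta}/n\to\infty,
\]
which is a contradiction.
\end{proof}

\end{document}
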